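# Minimax rates for exponential tilting when the source classifier is hard to learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting labeled source data is a common way to study a target domain that has no labels. Under the exponential tilt model of Maity, Yurochkin, Banerjee and Sun (2023), the weights can be learned from target inputs, but the available error bound contains the error of a source classifier as an additive term. We remove this term by fitting the model through pairwise comparisons. We then determine the minimax rate when the source logits are Hölder continuous, jointly in the two sample sizes, the number of tilt features, the confidence level and the strength of identification. The difficulty of learning the classifier only multiplies the parametric rate, and the weights remain learnable well after the classifier's error exceeds the signal that identifies them. For a fixed number of classes, our bounds match up to constants for subpopulation shift and up to a factor $\sqrt{\log\log n}$ for arbitrary tilt features.

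## 1 Introduction

A model is often trained on one population and used on another, where labels are unavailable. If the target population is a reweighted version of the source, the weights suffice to evaluate and fine-tune the model. Maity et al. (2023) proposed learning weights whose logarithm is, within each of $K$ classes, affine in $p$ features. Their method, ExTRA, plugs a source classifier into a likelihood. With $d=K(p+1)$ parameters, $n_P$ source points and $n_Q$ target points, their main theorem bounds the parameter and weight errors by a multiple of
$$r_{n_P}\sqrt{\log n_Q}+\sqrt{d/n_P}+\sqrt{d/n_Q},\tag{1}$$
where $r_{n_P}$ is the classifier's convergence rate. For $\beta$-Hölder logits on $[0,1]^D$, the best such rate is $n_P^{-\beta/(2\beta+D)}$ (Stone, 1980), so (1) suffers from the curse of dimensionality.

In this paper we ask how much the unknown classifier really costs. Let $n=n_P\wedge n_Q$, let $L$ be the Hölder constant, and let $\mu$ measure how strongly the target inputs identify the weights. At confidence level $1-\delta$ the answer is
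$$\mathfrak r=\sqrt{\frac{d+\log(1/\delta)}{\mu n}}\;\sqrt{1+\frac{J_\mu}{\mu n_P}},\qquad J_\mu=\Big(\frac{L^2}{\mu}\Big)^{D/(2\beta)}.\tag{2}$$
Our contributions are as follows.

- Section 3 gives an estimator in which the classifier only supplies test functions.
- Section 4 proves upper and lower bounds of order (2). It also removes the first term of (1) under the classifier assumption of Maity et al. (2023), with no smoothness condition.
- Section 5 describes the two phase transitions in (2). Between them the classifier's error exceeds the identifying signal, yet the weights can be estimated consistently.

## 2 Related work

**Exponential tilt models** were extended to missing binary outcomes by Maity (2025), who gives doubly robust estimators of means. Cheng et al. (2025) prove asymptotic normality of tilt estimates when the source follows a correctly specified logistic regression. Choi (2026) uses ExTRA weights for conformal prediction and discusses weak identification, without deriving an estimation rate.

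**Moment matching** is known to tolerate an incorrect classifier. For label shift ($p=0$), Lipton et al. (2018) and Azizzadenesheli et al. (2019) give finite-sample bounds in terms of a given predictor's confusion matrix, and Lee et al. (2025) allow misspecified working models. For nonignorable missing data, root-$n$ and efficient estimators are due to Wang et al. (2014), Ai et al. (2020) and Morikawa and Kim (2021). Root-$n$ asymptotics at a fixed regular distribution are therefore not new. Our contribution is the uniform finite-sample rate (2), which to our knowledge is new even for label shift.

**Many weak instruments** give rise to a similar variance inflation (Newey and Windmeijer, 2009) and a similar limit on consistency (Mikusheva and Sun, 2022). Our use of a noisy classifier trained on separate data follows the split-sample idea of Angrist and Krueger (1995). Our lower bound compares two mixtures of bump perturbations, in the manner of Robins et al. (2009).

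**Estimation by pairwise tests** goes back to Le Cam and Birgé. We use its min–max form (Audibert and Catoni, 2011; Baraud et al., 2017), which is related to adversarial moment estimation (Dikkala et al., 2020). Our analysis uses covering numbers of polynomial images. See Zhang and Kileel (2023) for related bounds.

## 3 The exponential tilt model

**Notation.** Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times[K]$, and put $\eta_k(x)=P(Y=k\mid X=x)$. We observe $n_Q$ inputs from $Q_X$ and two labeled samples of size $n_P$ from $P$, all independent. The first labeled sample trains a classifier $\hat\eta$. The second has empirical distribution $\hat P$, and the target inputs have empirical distribution $\hat Q_X$. We require only $\hat\eta_k\ge0$ and $\sum_k\hat\eta_k\le1$, so the classifier may abstain.

The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $L^1(P)$ norm satisfies $\|\cdot\|_{1,P}\le\|\cdot\|$. For a function $g$ on $\mathcal X\times[K]$, define
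$$Ag(x)=\sum_k\eta_k(x)g(x,k),\qquad \hat Ag(x)=\sum_k\hat\eta_k(x)g(x,k).$$

**The model.** Given a measurable $T:\mathcal X\to\mathbb R^p$, put $S=(1,T^\top)^\top$ and
$$\omega_\xi(x,k)=\exp\{\xi_k^\top S(x)\},\qquad \xi=(\xi_1,\dots,\xi_K)\in\mathbb R^d.$$
The model states that $dQ/dP=\omega^\star:=\omega_{\xi^\star}$ for some $\xi^\star$ in a known compact set $\Xi$. We write $g_\xi=\omega_\xi-\omega^\star$ and $u_\xi=\log(\omega_\xi/\omega^\star)$.

**Why a new estimator is needed.** The population ExTRA objective is
$$\mathfrak L(\xi)=\mathbb E_Q\log A\omega_\xi-\log\mathbb E_P\,\omega_\xi,$$
and replacing $A$ by $\hat A$ moves its maximizer. For example, let $p=0$ and $Q=P$, let $X$ and $Y$ be uniform signs with $\mathbb E[Y\mid X]=X/2$, and let the classifier have conditional mean $X/2+r$ for a small $r$. Over normalized weights $1+\theta y$, the plug-in objective is $\mathbb E\log\{1+\theta(X/2+r)\}$. Its maximizer is $\theta=r/(1/4-r^2)$, while the truth is $\theta=0$. This is the miscalibration bias studied by Garg et al. (2020).

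**Fitting the model.** We compare two candidate parameters through
$$\hat\Gamma(\xi,\xi')=\mathbb E_{\hat P}\big[(\omega_\xi+\omega_{\xi'})\,\hat A(\omega_\xi-\omega_{\xi'})\big]-2\,\mathbb E_{\hat Q_X}\big[\hat A(\omega_\xi-\omega_{\xi'})\big],$$
and set
$$\hat\xi\in\operatorname*{argmin}_{\xi\in\Xi}\ \max_{\xi'\in\Xi}\hat\Gamma(\xi,\xi'),\qquad\hat\omega=\omega_{\hat\xi}.\tag{3}$$

**Lemma 3.1.** *For every classifier, $\mathbb E[\hat\Gamma(\xi,\xi^\star)\mid\hat\eta]=\langle\hat Ag_\xi,Ag_\xi\rangle$. Moreover, if $\hat\Gamma(\xi,\xi^\star)\ge\gamma(\|g_\xi\|^2-\varepsilon^2)$ for some $\gamma>0$ and all $\xi\in\Xi$, then $\|\hat\omega-\omega^\star\|^2\le2\varepsilon^2$.*

Thus $\hat Ag_\xi$ need only be positively correlated with $Ag_\xi$. Zero-mean noise in the classifier leaves the expected inner product unchanged, which suggests using a classifier with small bias even if its variance is large.

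**Choosing the classifier.** When $\mathcal X=[0,1]^D$, divide it into $J=h^{-D}$ cubes of side $h$. Draw $N\sim\mathrm{Poisson}(n_P/2)$ and keep the first $N\wedge n_P$ training points. The *histogram classifier* $\hat\eta_k(x)$ is the fraction of retained points in the cube of $x$ that have label $k$. On empty cubes we set $\hat\eta=0$.

## 4 Theoretical properties of the pairwise estimator

### 4.1 Strength of identification

**Assumption 4.1.** $B^{-1}\le\omega_\xi\le B$ for all $\xi\in\Xi$.

**Assumption 4.2.** For some $\mu\in(0,1]$, we have $\|Ag_\xi\|^2\ge\mu\|g_\xi\|^2$ for all $\xi\in\Xi$.

The first assumption holds for some $B$ whenever $T$ is bounded. The second says that a fraction $\mu$ of any squared error in the weights is visible in the distribution of the inputs.

Maity et al. (2023) instead assume that $-\mathfrak L$ is strongly convex at $\xi^\star$. That condition needs a small repair. The objective is unchanged when a constant is added to all intercepts, and for bounded $T$ it grows at most linearly. We therefore impose the condition only on $\Xi$, after normalization. Let $\bar\xi$ be $\xi$ with $\log\mathbb E_P\,\omega_\xi$ subtracted from each intercept.

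**Proposition 4.3.** *Let Assumption 4.1 hold. Suppose $\sup_x\|S(x)\|_2\le M$ and $\mathfrak L(\xi^\star)-\mathfrak L(\xi)\ge\frac{\mu_0}2\|\bar\xi-\xi^\star\|_2^2$ on $\Xi$. Then*
$$\|\xi-\xi^\star\|_2\le H\|Ag_\xi\|\ \text{ on }\Xi,\qquad H=3B^3\mu_0^{-1/2}+B\sqrt K,$$
*and Assumption 4.2 holds with $\mu=(BMH)^{-2}$.*

Under these hypotheses, each bound on the weights below also bounds the tilt parameters.

### 4.2 Minimax estimation of the importance weights

**Assumption 4.4.** $\mathcal X=[0,1]^D$, and $P_X$ has a density with values in $[\kappa^{-1},\kappa]$. For some $\beta\in(0,1]$ and $L\ge1$,
$$\eta_k(x')\le\eta_k(x)\exp\{L\|x-x'\|_\infty^\beta\}\quad\text{for all }x,x',k.$$

The last condition holds if each logit is $\beta$-Hölder with constant $L/2$. No smoothness is required of $T$. Put $\ell_n=\log(e+\log n)$.

**Theorem 4.5 (upper bound).** *Let Assumptions 4.1, 4.2 and 4.4 hold. Use the histogram classifier in (3), with any $h$ such that $Lh^\beta\le\sqrt\mu/(3\kappa)$. There is a constant $C$, depending only on $B$ and $\kappa$, such that with probability at least $1-\delta$,*
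$$\|\hat\omega-\omega^\star\|^2\le\varepsilon(\ell)^2:=C\,\frac{d\ell+\log(1/\delta)}{\mu n}\Big(1+\frac J{\mu n_P}\Big).$$
*Here one may take:*

1. *$\ell=\ell_n$ in all cases;*
2. *$\ell=1$ if $T$ takes at most $p+1$ values;*
3. *$\ell=\log(e/\zeta)$ if $\|u_\xi\|_\infty\le\Lambda\|g_\xi\|$ on $\Xi$ and $\Lambda\,\varepsilon(\ell_n)\le n^{-\zeta}$ for some $\zeta\in(0,1]$.*

The largest permitted $h$ gives $J\asymp J_\mu$, with constants depending on $D,\beta,\kappa$. The error is then $O(\sqrt\ell\,\mathfrak r)$. Case 2 covers label shift and subpopulation shift with known groups. Case 3 removes the iterated logarithm for general features whenever $\Lambda\,\varepsilon(\ell_n)$ is polynomially small.

**Theorem 4.6 (lower bound).** *There is $c=c(D,\beta)>0$ with the following property. Let $K=B=\kappa=2$, $L\ge1$, $\mu\le c$, $d=2(p+1)\le cJ_\mu$ and $\delta\le1/16$. There exist a statistic $T$ with $p+1$ values and a set $\Xi$ such that, for all $n_P,n_Q$ and every estimator $\tilde\omega$, some pair $(P,Q)$ in the tilt model satisfies Assumptions 4.1, 4.2 and 4.4 and*
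$$\Pr\big(\|\tilde\omega-\omega^\star\|_{1,P}\ge c\min\{1,\mathfrak r\}\big)>\delta.$$

Giving extra classes probability zero extends the result to any fixed $K$, with $c$ also depending on $K$. For this $T$, case 2 of Theorem 4.5 applies. Hence the minimax error is of order exactly $\min\{1,\mathfrak r\}$, at all sample sizes and in both $L^1(P)$ and $L^2(P)$.

For a direct comparison with (1), we next replace Assumption 4.4 by the classifier assumption of Maity et al. (2023).

**Corollary 4.7.** *Assume the hypotheses of Proposition 4.3. Let $\eta$ and $\hat\eta$ be the softmax of logits $f^\star$ and $\hat f$, where for $P_X$-almost every $x$,*
$$\Pr\big(\|\hat f(x)-f^\star(x)\|_2>s\big)\le\exp(-c_0s^2/r_{n_P}^2)\quad\text{for all }s>0.$$
*There are $k_1,k_2>0$, independent of $n_P,n_Q,r_{n_P}$ and $\delta$, such that with probability at least $1-\delta-2\exp(-k_2/r_{n_P}^2)$,*
$$\|\hat\xi-\xi^\star\|_2+\|\hat\omega-\omega^\star\|\le k_1\sqrt{\frac{d+\log(1/\delta)}{n}}.$$

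The extra failure probability exceeds $\delta$ only if $r_{n_P}\sqrt{\log(2/\delta)}$ is bounded away from zero. In that range the earlier bound, which is (1) times $\sqrt{\log(1/\delta)}$, does not tend to zero.

**Target performance evaluation and fine-tuning.** For any loss $\phi$ with $|\phi|\le1$,
$$|\mathbb E_Q\phi-\mathbb E_P[\hat\omega\phi]|\le\|\hat\omega-\omega^\star\|_{1,P},$$
with equality for the worst such loss. Our theorems therefore also give the optimal accuracy with which one set of weights can reproduce all bounded target risks. The fine-tuning bound of Maity et al. (2023) depends on the weights through the same norm.

## 5 Weak identification case study

Fix $d,L,\delta$, take $n_P=n_Q=n$, and let $\mu$ decrease with $n$. With $r_n=n^{-\beta/(2\beta+D)}$, the rate (2) becomes
$$\mathfrak r\asymp\frac1{\sqrt{n\mu}}\Big\{1+\Big(\frac{r_n}{\sqrt\mu}\Big)^{1+D/(2\beta)}\Big\}.$$
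There are three regimes.

| Signal $\sqrt\mu$ | Minimax error |
|---|---|
| above $n^{-\beta/(2\beta+D)}$ | $(n\mu)^{-1/2}$ |
| between $n^{-2\beta/(4\beta+D)}$ and $n^{-\beta/(2\beta+D)}$ | $n^{-1}\mu^{-1-D/(4\beta)}$ |
| below $n^{-2\beta/(4\beta+D)}$ | constant |

The parametric rate ends at the nonparametric estimation rate. Consistency ends only at the smaller nonparametric testing rate (Ingster and Suslina, 2003).

The middle regime is out of reach of arguments that require the classifier's error to be smaller than the signal. In the distributions behind Theorem 4.6, $\eta$ has about $J_\mu$ bumps. Inside this regime, the source sample carries Kullback–Leibler information $O(n\mu/J_\mu)\to0$ about the sign of each bump. No sign can be learned, but their combined evidence determines the weights. For example, if $\beta=1$, $D=2$ and $\mu=n^{-3/5}$, then $r_n/\sqrt\mu\to\infty$, while the weights are estimable at rate $n^{-1/10}$.

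## 6 Conclusion

We removed the additive classifier error from the guarantee for exponential tilting and found the minimax rate that replaces it.

Several limitations remain. The estimator solves a nonconvex problem, and we give no polynomial-time algorithm. The best cube size depends on $\mu,L,\beta,\kappa$, although for fixed values of these any $J\to\infty$ with $J\le n_P$ is eventually as good, up to constants. The minimax result assumes bounded weights, a density bounded above and below, and $\beta\le1$. We do not know whether $\ell_n$ is ever necessary, or whether the dependence on a growing $K$ is optimal.

## A Proofs

Constants $c,C$ may change from line to line. They depend only on $B$ and $\kappa$, except in Section A.4, where they depend only on $D$ and $\beta$.

### A.1 Proof of Lemma 3.1

Since $\mathbb E_Q[\hat Ag_\xi]=\mathbb E_P[\omega^\star\hat Ag_\xi]$, the conditional mean is $\mathbb E_P[g_\xi\hat Ag_\xi]=\langle Ag_\xi,\hat Ag_\xi\rangle$. For the second claim, (3) and the antisymmetry of $\hat\Gamma$ give
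$$\gamma(\|g_{\hat\xi}\|^2-\varepsilon^2)\le\hat\Gamma(\hat\xi,\xi^\star)\le\max_{\xi}\hat\Gamma(\xi^\star,\xi)=-\min_\xi\hat\Gamma(\xi,\xi^\star)\le\gamma\varepsilon^2.\qquad\square$$

### A.2 Proof of Proposition 4.3

Put $m=A\omega_\xi$ and $Z=\mathbb E_P\,m$. Then $m/Z\in[B^{-2},B^2]$ and $|Z-1|\le\|Ag_\xi\|$. Therefore $\|A\omega^\star-m/Z\|\le(1+B^2)\|Ag_\xi\|$. Bounding the KL divergence by the $\chi^2$ divergence,
$$\mathfrak L(\xi^\star)-\mathfrak L(\xi)=\mathrm{KL}\big(Q_X\,\|\,(m/Z)P_X\big)\le B^2(1+B^2)^2\|Ag_\xi\|^2.$$
Thus $\|\bar\xi-\xi^\star\|_2\le3B^3\mu_0^{-1/2}\|Ag_\xi\|$. Also $\|\xi-\bar\xi\|_2=\sqrt K|\log Z|\le B\sqrt K\|Ag_\xi\|$, which proves the first claim. The second follows from
$$\|g_\xi\|_\infty\le B\|u_\xi\|_\infty\le BM\|\xi-\xi^\star\|_2\le BMH\|Ag_\xi\|.\qquad\square\tag{4}$$

### A.3 Proof of Theorem 4.5

Let $\xi^\star\in\Xi_0\subset\Xi$. Call the pair $(\Xi_0,\ell)$ *admissible* in any of three cases:

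- (i) $\ell=\ell_n$;
- (ii) $T$ takes at most $p+1$ values and $\ell=1$;
- (iii) $\sup_{\Xi_0}\|u_\xi\|_\infty\le n^{-\zeta}$ and $\ell=\log(e/\zeta)$, where $\zeta\in(0,1]$.

Fix an admissible pair, and put $t=\log(8/\delta)$ and $z=(d\ell+t)/n$. Let $R$ be a deterministic linear map from bounded functions into a Hilbert space, with $\|Rg\|\le\|g\|_\infty$. For $\sigma>0$ define
$$\Xi(\sigma)=\{\xi\in\Xi_0:\|Rg_\xi\|\le\sigma\},\qquad \rho_\sigma(\xi,\xi')=\frac{\|R(g_\xi-g_{\xi'})\|}\sigma+\|g_\xi-g_{\xi'}\|_\infty.$$
We use two lemmas, which are proved in Section A.6.

**Lemma A.1.** *Let $Z_\xi$ be a real process with $Z_{\xi^\star}=0$ and paths continuous with respect to $\|g_\xi-g_{\xi'}\|_\infty$. Suppose that for all $\sigma>0$, $s\ge1$ and $\xi,\xi'\in\Xi(\sigma)$,*
$$\Pr\big(|Z_\xi-Z_{\xi'}|>C\rho_\sigma(\xi,\xi')\varphi(\sigma,s)\big)\le2e^{-s}.$$
*Then the following hold for all $\xi\in\Xi_0$, with probability at least $1-e^{-t}$.*

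*(a) If $\varphi=\sigma\sqrt{s/n}+s/n$ and $a\in(0,1]$ is fixed, then $|Z_\xi|\le a\|Rg_\xi\|^2+Cz/a$.*

*(b) If $\varphi=\sigma+\sqrt{s/n}$, then $|Z_\xi|\le C(\|Rg_\xi\|+\sqrt z)$.*

**Lemma A.2.** *Let $N\sim\mathrm{Poisson}(\lambda)$ and $q=1-e^{-\lambda}$. Let $V_i$ be i.i.d. vectors in a Euclidean space, independent of $N$, with $\|V_i\|\le b$ and $\mathbb E\|V_i\|^2=v$. Then $U=(N\vee1)^{-1}\sum_{i\le N}V_i-q\,\mathbb EV_1$ has mean zero, and for an absolute constant $c$,*
$$\mathbb E\exp\{c(\lambda\vee1)\|U\|^2/b^2\}\le1+qv/b^2.$$

**Fluctuation of the criterion.** Condition on $\hat\eta$ and take $R=\hat A$. The source integrand in $\hat\Gamma(\xi,\xi^\star)-\hat\Gamma(\xi',\xi^\star)$ is
$$(\omega_\xi+\omega^\star)\,\hat A(g_\xi-g_{\xi'})+(g_\xi-g_{\xi'})\,\hat Ag_{\xi'}.$$
On $\Xi(\sigma)$ its $L^2(P)$ norm is at most $C\sigma\rho_\sigma$, and its supremum norm is at most $C\rho_\sigma$. Since $dQ/dP\le B$, the target integrand $2\hat A(g_\xi-g_{\xi'})$ obeys the same bounds under $Q$. Bernstein's inequality and Lemma A.1(a) show that, for fixed $a\in(0,1]$ and with probability at least $1-e^{-t}$,
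$$\hat\Gamma(\xi,\xi^\star)\ge\langle\hat Ag_\xi,Ag_\xi\rangle-a\|\hat Ag_\xi\|^2-Cz/a\quad\text{on }\Xi_0.\tag{5}$$
This step holds for any classifier and uses only Assumption 4.1.

**The mean of the histogram.** If $t\ge n/6$, the theorem follows from $\|g_\xi\|\le B$. Otherwise $\Pr(N>n_P)\le e^{-n_P/6}\le e^{-t}$. At this cost in probability we may analyze the histogram built from all $N$ points of an infinite training sequence. Its cubes $C_1,\dots,C_J$ then contain independent data.

Put $\nu=n_P/J$, $\nu_-=\nu\wedge1$ and $\nu_+=\nu\vee1$. The count in $C_j$ is Poisson with mean $\lambda_j\in[\nu/(2\kappa),\kappa\nu/2]$. With $q_j=1-e^{-\lambda_j}$, we have
$$q_j\asymp\nu_-,\qquad q_{\max}\le\kappa^2q_{\min},\qquad\lambda_j\vee1\asymp\nu_+,\qquad\frac1{J\nu_+}=\frac{\nu_-}{n_P}\le\frac{\nu_-}n.$$
The second relation uses the concavity of $1-e^{-\lambda}$.

Define $\bar A$ like $A$, using $\bar\eta_k(x)=P(Y=k\mid X\in C_j)$ for $x\in C_j$. Then $\tilde A:=\mathbb E\hat A$ equals $q_j\bar A$ on $C_j$. Assumption 4.4 gives $|\bar\eta_k-\eta_k|\le2Lh^\beta\eta_k$. So for $g=g_\xi$,
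$$\|(\bar A-A)g\|^2\le4L^2h^{2\beta}\|g\|^2\le\frac{\|Ag\|^2}{2\kappa^2}.$$
Using $2xy\ge y^2-(x-y)^2$ pointwise, we obtain
$$\langle\tilde Ag,Ag\rangle\ge\tfrac14q_{\min}\|Ag\|^2\ge c\nu_-\|Ag\|^2,\qquad\|\tilde Ag\|^2\le C\nu_-\|Ag\|^2.\tag{6}$$

**Bound on the inner product.** Write $W=\hat A-\tilde A$. Let $f$ be a fixed bounded function with $|f(x,k)|\le F(x)$. In cube $C_j$, apply Lemma A.2 to $V_i=\int_{C_j}f(x,Y_i)\,dP_X(x)$, where the $Y_i$ are the labels in that cube. We may take $b_j^2=(\kappa/J)\int_{C_j}F^2dP_X$.

The resulting variables $U_j$ are independent, centered and sub-Gaussian with variance proxies $Cb_j^2/\nu_+$. Their sum is $\int Wf\,dP_X$. Hence, with probability at least $1-2e^{-s}$,
$$\Big|\int Wf\,dP_X\Big|\le C\|F\|\sqrt{\nu_-s/n}.$$

Now let $Z_\xi=\langle Wg_\xi,Ag_\xi\rangle=\int W(g_\xi\,Ag_\xi)\,dP_X$. For its increments we can take
$$F=B|A(g_\xi-g_{\xi'})|+\|g_\xi-g_{\xi'}\|_\infty|Ag_{\xi'}|.$$
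With $R=\sqrt{\nu_-}\,A$, this gives $\sqrt{\nu_-}\|F\|\le C\sigma\rho_\sigma$ on $\Xi(\sigma)$. Apply Lemma A.1(a) with a small constant $a$ and combine it with (6). With probability at least $1-e^{-t}$,
$$\langle\hat Ag_\xi,Ag_\xi\rangle\ge c_1\nu_-\|Ag_\xi\|^2-Cz\quad\text{on }\Xi_0.\tag{7}$$

**Bound on the norm.** For a fixed bounded $g$, apply Lemma A.2 to $V_i=g(\cdot,Y_i)\mathbf 1_{C_j}$. These vectors lie in a subspace of $L^2(P_X)$ of dimension at most $K$. We may take $b^2=\kappa\|g\|_\infty^2/J$, and $\sum_jv_j\le2\|g\|^2$ because $\bar\eta_k\le2\eta_k$. Since $\|Wg\|^2=\sum_j\|U_j\|^2$, independence gives
$$\mathbb E\exp\Big\{\frac{cJ\nu_+\|Wg\|^2}{\|g\|_\infty^2}\Big\}\le\exp\Big\{\frac{CJ\nu_-\|g\|^2}{\|g\|_\infty^2}\Big\}.$$
By Markov's inequality, with probability at least $1-e^{-s}$,
$$\|Wg\|\le C\sqrt{\nu_-/\nu_+}\,\|g\|+C\|g\|_\infty\sqrt{s/n}.$$

Taking $g=g_\xi-g_{\xi'}$ shows that Lemma A.1(b) applies to $Z_\xi=\|Wg_\xi\|$, with $Rg=\sqrt{\nu_-/\nu_+}\,g\in L^2(P)$. Put $\Theta=1+1/(\mu\nu_+)$. By (6) and Assumption 4.2, with probability at least $1-e^{-t}$,
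$$\|\hat Ag_\xi\|^2\le C_1\Theta\nu_-\|Ag_\xi\|^2+Cz\quad\text{on }\Xi_0.\tag{8}$$

**Combining the bounds.** We may assume $c_1\le1\le C_1$. Insert (7) and (8) into (5), with $a=c_1/(2C_1\Theta)$. This gives
$$\hat\Gamma(\xi,\xi^\star)\ge\gamma\|g_\xi\|^2-C\Theta z,\qquad\gamma=c_1\nu_-\mu/2.$$
Since $\Theta/\nu_-=1/\nu_-+1/(\mu\nu)\le1+2J/(\mu n_P)$, a large enough constant in the definition of $\varepsilon(\ell)$ yields
$$\hat\Gamma(\xi,\xi^\star)\ge\gamma\{\|g_\xi\|^2-\varepsilon(\ell)^2/4\}\quad\text{on }\Xi_0.\tag{9}$$
Taking $\Xi_0=\Xi$ and applying Lemma 3.1 proves cases 1 and 2.

In case 3, the deterministic set $\Xi_0=\{\xi\in\Xi:\|g_\xi\|\le\varepsilon(\ell_n)\}$ is admissible with $\ell=\log(e/\zeta)$, so (9) holds on it with this $\ell$. Outside $\Xi_0$, inequality (9) for the pair $(\Xi,\ell_n)$ gives $\hat\Gamma(\xi,\xi^\star)\ge\gamma\|g_\xi\|^2/2$. Hence on all of $\Xi$,
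$$\hat\Gamma(\xi,\xi^\star)\ge\tfrac\gamma2\{\|g_\xi\|^2-\varepsilon(\ell)^2/2\},$$
and Lemma 3.1 applies again. We excluded at most seven events, each of probability at most $\delta/8$. $\square$

### A.4 Proof of Theorem 4.6

Doubling $n_P$ changes $\mathfrak r$ by a factor of at most two, so in this proof $n_P$ denotes the total number of labeled points. Code the labels as $y=\pm1$.

**The construction.** Put
$$a=(2^{D+2}\mu)^{1/2},\qquad h^{-1}=\big\lfloor\{L/(8\pi Da)\}^{1/\beta}\big\rfloor,\qquad J_0=h^{-D}.$$
If the constant in the theorem is small enough, then $a\le1/4$, $J_0\asymp J_\mu$ and $m:=p+1\le J_0$. Divide $[0,1]^D$ into $J_0$ cubes of side $h$. Collect them into $m$ nonempty groups, each of volume at most $2/m$. Let $T$ equal zero on one group and the $p$ standard basis vectors on the others. Then $\omega_\xi$ is an arbitrary positive function of the group and the label. Let $\Xi=\{\xi:1/2\le\omega_\xi\le2\}$.

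The function $\psi(x)=\prod_{l=1}^D\sin(2\pi x_l/h)$ vanishes on the faces of the cubes. On each cube it has mean zero and mean square $2^{-D}$. Assign a sign $\phi$ to each cube and a sign $\tau$ to each group, and regard both as functions of $x$. Put $b=a\phi\psi$.

Let $\iota=1$ if $n_P\le n_Q$, and $\iota=0$ otherwise. For $\epsilon\in(0,1/2]$, define the source density and the weights by
$$p(x,y)=\tfrac12\{1+b(x)(y-\iota\epsilon\tau(x))\},\qquad\omega^\star(x,y)=1+\epsilon\tau(x)y.$$
The source and target input densities are
$$p_X=1-\iota\epsilon\tau b,\qquad q_X=1+(1-\iota)\epsilon\tau b.$$
Both give every cube mass $1/J_0$. Only the law of the smaller sample, which has size $n$, depends on $\tau$.

**Checking the assumptions.** Assumption 4.1 and the density bounds are immediate. Both $b$ and $\tau b$ are bounded by $a$ and are $(2\pi Da/h)$-Lipschitz. They are therefore $\beta$-Hölder with constant $2\pi Dah^{-\beta}$. We have
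$$\log(2\eta_y)=\log(1+yb-\iota\epsilon\tau b)-\log(1-\iota\epsilon\tau b),$$
and both arguments on the right are at least $1/2$. So $\log\eta_y$ is Hölder with constant $8\pi Dah^{-\beta}\le L$, which gives Assumption 4.4.

On a group $G$ of volume $|G|$, write $g_\xi=\alpha+\theta y$. Each label has mass $|G|/2$ there, so $G$ contributes $|G|(\alpha^2+\theta^2)$ to $\|g_\xi\|^2$. Also $p_XAg_\xi=\alpha+(\theta-\iota\epsilon\tau\alpha)b$. Since $p_X\le2$,
$$\int_G(Ag_\xi)^2p_X\,dx\ge\frac{|G|}2\big\{\alpha^2+2^{-D}a^2(\theta-\iota\epsilon\tau\alpha)^2\big\}\ge\mu|G|(\alpha^2+\theta^2).$$
Summing over groups gives Assumption 4.2.

**Bound on the divergence.** Let $\mathbb M_\tau$ be the law of all the data when the cube signs $\phi$ are independent and uniform. Let $V(\tau,\tau')$ be the volume of $\{\tau\ne\tau'\}$. We claim that
$$\mathrm{KL}(\mathbb M_\tau\|\mathbb M_{\tau'})\le I\epsilon^2V(\tau,\tau'),\qquad I=Cn\mu\min\{1,n_P\mu/J_\mu\}.\tag{10}$$

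For fixed $\phi$, each observation in the smaller sample has $\chi^2$ divergence at most $8\epsilon^2a^2V(\tau,\tau')$. By convexity, the left side of (10) is at most $8n\epsilon^2a^2V(\tau,\tau')$. This proves (10) when $n_Pa^2>J_0$.

Now suppose $n_Pa^2\le J_0$. If $\iota=1$, discard the target sample, which is uniform under every hypothesis. In either case at most $2n_P$ observations remain. Their cube indices are independent and uniform under every hypothesis. Given these indices, $\mathbb M_\tau$ is a product over cubes.

Consider a cube with $N$ observations, of which $N'$ come from the smaller sample. Take uniform inputs and labels as the reference law. The density of the observations in this cube is
$$M_\tau=\frac12\prod_{i=1}^N(1+e_i(\tau))+\frac12\prod_{i=1}^N(1-e_i(\tau))=\sum_{E\subset[N],\ |E|\text{ even}}\ \prod_{i\in E}e_i(\tau).$$
Here $e_i(\tau)=a\psi(x_i)(y_i-\iota\epsilon\tau)$ for source points, and $e_i(\tau)=\epsilon\tau a\psi(x_i)$ for retained target points.

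Under the reference law, the observations are independent and each $e_i(\pm)$ is centered and bounded by $2a$. Changing the sign of $\tau$ changes $e_i$ by at most $2\epsilon a$, and only for points in the smaller sample. Let $E'$ be the part of $E$ in that sample. The term of $M_+-M_-$ indexed by $E$ is then bounded by $\epsilon|E'|(2a)^{|E|}$. Terms with different index sets are orthogonal, and the empty set contributes zero. Using $|E'|^2\le2|E'|(|E|-1)$ for $|E|\ge2$ and counting ordered pairs,
$$\int(M_+-M_-)^2\le2\epsilon^2N'(N-1)(2a)^4(1+4a^2)^N.$$
By the arithmetic–geometric mean inequality, $M_\pm\ge\prod_i(1-e_i(\pm)^2)^{1/2}\ge e^{-4a^2N}$. The KL divergence in this cube, in either direction, is therefore at most $32\epsilon^2a^4N'(N-1)e^{8a^2N}$.

Averaging over cube indices, again by counting ordered pairs,
$$\mathbb E\big[N'(N-1)e^{8a^2N}\big]\le\frac{2nn_P}{J_0^2}\,e^{16a^2}\Big(1+\frac{e^{8a^2}-1}{J_0}\Big)^{2n_P}\le\frac{Cnn_P}{J_0^2}.$$
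Summing over the $J_0V(\tau,\tau')$ cubes where the signs differ proves (10).

**Reduction to testing.** Given $\tilde\omega$, define $\tilde\tau$ on a group $G$ as the sign of $\int_G\{\tilde\omega(x,1)-\tilde\omega(x,-1)\}dx$. For $\omega^\star$ this integral is $2\epsilon\tau|G|$. Since $p(x,y)\ge1/4$,
$$\|\tilde\omega-\omega^\star\|_{1,P}\ge\epsilon V(\tilde\tau,\tau)/2.$$
Put $s=\max\{m/16,\log(1/(8\delta))\}$ and $\epsilon^2=\min\{1/4,s/I\}$. As $s\ge c\{d+\log(1/\delta)\}$, we have $\epsilon\ge c\min\{1,\mathfrak r\}$.

Suppose $s=m/16$. By (10), sign vectors that differ in one group have divergence at most $1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. For uniformly random $\tau$, each sign is thus misidentified with probability at least $3/8$. It follows that $\mathbb EV(\tilde\tau,\tau)\ge3/8$, and hence $\Pr(V(\tilde\tau,\tau)\ge1/8)\ge1/4>\delta$.

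Otherwise, compare $\tau\equiv1$ with $\tau\equiv-1$. Their divergence is at most $s$, so every test between them has an error probability of at least $e^{-s}/4=2\delta$ (Tsybakov, 2009, Theorem 2.2). Since $V(\tilde\tau,1)+V(\tilde\tau,-1)=1$, one of the two hypotheses has $\Pr(V(\tilde\tau,\tau)\ge1/2)\ge2\delta$.

In both cases the error is at least $\epsilon/16$ with probability greater than $\delta$ under a mixture. The same therefore holds for some fixed $(\tau,\phi)$. $\square$

### A.5 Proof of Corollary 4.7

Put $\Delta^2=\int\|\hat f-f^\star\|_2^2\,dP_X$. The tail assumption, Jensen's inequality and Fubini's theorem give $\mathbb E\exp\{c_0\Delta^2/(2r_{n_P}^2)\}\le2$. Hence $\Delta\le1/(2BMH)$, except with probability $2\exp(-k_2/r_{n_P}^2)$. Condition on a training sample for which this bound holds.

The softmax satisfies $\|\hat\eta(x)-\eta(x)\|_1\le\|\hat f(x)-f^\star(x)\|_2$. By (4),
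$$\|(\hat A-A)g_\xi\|\le\Delta\|g_\xi\|_\infty\le\tfrac12\|Ag_\xi\|.$$
Inequality (5) with $a=1/9$ now gives $\hat\Gamma(\xi,\xi^\star)\ge\mu\|g_\xi\|^2/4-Cz$. This is (9) with $\gamma=\mu/4$ and $\varepsilon(\ell)^2=C(d\ell+t)/(\mu n)$. The last step of Section A.3 therefore applies, with $\Lambda=MH$ by (4).

If $\Lambda\,\varepsilon(\ell_n)\le n^{-1/4}$, case 3 gives a constant $\ell$. If not, then $d\ell_n+t\ge k\sqrt n$ for some $k>0$ independent of the sample sizes and $\delta$. In that event, either $d\ell_n\le t$, or $2d\ell_n\ge k\sqrt n$ and $n$ is bounded. In both situations case 1 gives the claimed bound on the weights, after enlarging $k_1$. Proposition 4.3 then gives the bound on $\hat\xi$. $\square$

### A.6 Proofs of the technical lemmas

**Proof of Lemma A.1.** We first show that for $\sigma\ge n^{-1/2}$ and $\epsilon\in(0,1]$, the covering number satisfies
$$\log\mathcal N(\Xi(\sigma),\rho_\sigma,\epsilon)\le Cd\ell\log^2(e/\epsilon).\tag{11}$$
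It suffices to cover $\Xi(\sigma)$ by sets of diameter $C\epsilon$ for each of the two terms of $\rho_\sigma$. We can then intersect the two covers and rescale $\epsilon$.

*The supremum norm term.* The $u_\xi$ lie in a ball of radius $2\log B$ in a space of bounded functions of dimension at most $d$. Also $\|g_\xi-g_{\xi'}\|_\infty\le B\|u_\xi-u_{\xi'}\|_\infty$. A volume argument gives a cover of size $(C/\epsilon)^d$.

*The Hilbert norm term.* In case (ii), the $g_\xi$ span a space of dimension at most $d$, and the volume argument applies again. In cases (i) and (iii), put $\tilde g_\xi=\omega^\star\sum_{i=1}^ku_\xi^i/i!$. Taylor's theorem gives
$$\|g_\xi-\tilde g_\xi\|_\infty\le B\|u_\xi\|_\infty^{k+1}/(k+1)!\,.$$
This is at most $\epsilon n^{-1/2}\le\epsilon\sigma$ for some $k\le C\{\log n+\log(e/\epsilon)\}$ in case (i), and for some $k\le C\{1/\zeta+\log(e/\epsilon)\}$ in case (iii). In both cases $\log(12k)\le C\ell\log(e/\epsilon)$.

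The map $F(\xi)=R\tilde g_\xi/(2\sigma)$ is a polynomial of degree at most $k$ in the at most $d$ coordinates of $u_\xi$. Its range lies in a finite-dimensional Euclidean space, and $\|F\|\le1$ on $\Xi(\sigma)$. It remains to cover $F(\Xi(\sigma))$ at scale $\epsilon$.

Let $(G,G_0)$ be standard Gaussian in this space times $\mathbb R$. Associate with each vector $v$ the event $\{\langle G,v\rangle+G_0\ge0\}$. The events for $v$ and $v'$ disagree with probability $\vartheta/\pi$, where $\vartheta$ is the angle between $(v,1)$ and $(v',1)$. For $v,v'$ in the unit ball,
$$4\sin^2\vartheta\ge(1+\|v\|^2)(1+\|v'\|^2)-(1+\langle v,v'\rangle)^2\ge\|v-v'\|^2.$$
So $\epsilon$-separated vectors give events that are $\epsilon/(2\pi)$-separated in probability. We now use two published facts.

- A class of sets defined by one polynomial inequality of degree at most $k$ in $d$ parameters has VC dimension $V\le2d\log_2(12k)$ (Anthony and Bartlett, 1999, Theorem 8.3).
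- Under any probability measure, an $\alpha$-separated family in a class of VC dimension $V$ has at most $e(V+1)(2e/\alpha)^V$ members (Haussler, 1995).

Together they bound the log covering number of $F(\Xi(\sigma))$ by $Cd\log(12k)\log(e/\epsilon)$. This proves (11).

*Chaining.* Fix $\sigma\ge n^{-1/2}$ and $s>0$. The $\rho_\sigma$-diameter of $\Xi(\sigma)$ is at most $C$. Take $2^{-i}$-nets for $i\ge1$, and take $\{\xi^\star\}$ at level zero. By (11), there are at most $\exp(Cd\ell i^2)$ links between levels $i-1$ and $i$, each of length at most $C2^{-i}$.

Apply the increment bound to these links with tail parameter $C'(d\ell+s)i^2$, for a large $C'$. Both choices of $\varphi$ satisfy $\varphi(\sigma,\lambda s)\le\lambda\varphi(\sigma,s)$ for $\lambda\ge1$. A union bound and continuity give, with probability at least $1-e^{-s}$,
$$\sup_{\Xi(\sigma)}|Z_\xi|\le C\sum_{i\ge1}i^22^{-i}\varphi(\sigma,d\ell+s)\le C\varphi(\sigma,d\ell+s).$$

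*Peeling.* Use this bound with $\sigma_j=2^j\sigma_0$ and $s=t+j+1$ for all $j\ge0$. The failure probabilities sum to at most $e^{-t}$, and $d\ell+s\le(j+2)nz$. For each $\xi$, choose the least $j$ with $\|Rg_\xi\|\le\sigma_j$.

For (a), take $\sigma_0=\sqrt z/a$. Then $|Z_\xi|\le C3^jz/a$, while $a\|Rg_\xi\|^2\ge4^{j-1}z/a$ if $j\ge1$. The claim follows because $\sup_j(C3^j-4^{j-1})<\infty$.

For (b), take $\sigma_0=\sqrt z$. Then $|Z_\xi|\le C\sigma_j\le C(2\|Rg_\xi\|+\sqrt z)$. $\square$

**Proof of Lemma A.2.** Conditioning on $N$ shows that $\mathbb EU=0$. It suffices to prove that, for an absolute constant $C$ and all integers $m\ge1$,
$$\mathbb E\|U\|^{2m}\le m!\,qv\,b^{2m-2}\{C/(\lambda\vee1)\}^m.\tag{12}$$
Summing the exponential series with $c=1/(2C)$ then gives the lemma.

We always have $\|U\|\le2b$ and $\mathbb E\|U\|^2\le qv$. These give (12) when $\lambda\le2$.

Suppose $\lambda>2$, so that $q\ge1/2$. The event $\{N<\lambda/2\}$ has probability at most $e^{-\lambda/8}\le m!(8/\lambda)^m$. Also $\mathbb E[\|U\|^{2m}\mid N]\le4v(2b)^{2m-2}$ for every $N$. The contribution of this event therefore has the form (12).

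On the complement, $U=N^{-1}\sum_{i\le N}(V_i-\mathbb EV_1)+e^{-\lambda}\mathbb EV_1$. Given $N$, symmetrization and Khintchine's inequality yield
$$\mathbb E\Big\|\sum_{i\le N}(V_i-\mathbb EV_1)\Big\|^{2m}\le8^mm!\;\mathbb E\Big(\sum_{i\le N}\|V_i\|^2\Big)^m\le8^mm!\,N^mb^{2m-2}v.$$
Divide by $N^{2m}$ and use $N\ge\lambda/2$. Finally, $\|e^{-\lambda}\mathbb EV_1\|^{2m}\le\lambda^{-m}b^{2m-2}v$. These bounds prove (12). $\square$
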